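\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1in]{geometry}
\usepackage{algorithm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{corollary}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\SO}{\mathrm{SO}}
\newcommand{\Mfull}{M^{(d)}_{f,\mathrm{full}}}
\newcommand{\Mproj}{M^{(d)}_{f,\mathrm{proj}}}
\newcommand{\bom}{\bm{\omega}}
\newcommand{\bet}{\bm{\eta}}

\begin{document}

\title{Tomographic moment recovery, one dimension at a time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $f$ be an integrable function on $\R^n$, rotated uniformly at random and then integrated over $n-m$ of its variables. Balanov, Bendory, and Edidin showed that, for $d\le m$, the $d$-th order moment of the resulting projection determines the $d$-th order rotation-invariant moment of $f$. We give a shorter self-contained proof of all three parts of their theorem. Its geometry consists of a single move: take a direction orthogonal to all the frequencies, and turn it onto a coordinate axis that the projection integrates out. This move replaces the choice of a slice, the Gram--Schmidt process, two basis completions, and a determinant correction. It also gives a one-line recursion for evaluating the full moment, which in cryo-EM stops after one step.
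\end{abstract}

\section{Introduction}

In tomography with unknown viewing directions, one seeks an object $f:\R^n\to\R$ from observations
\begin{equation}
    Y=P(R\cdot f)+\xi,
    \label{eq:projected}
\end{equation}
where $R$ is a hidden Haar-distributed rotation, $P$ integrates out all but $m<n$ coordinates, and $\xi$ is noise. Single-particle cryo-electron microscopy (cryo-EM) is the case $n=3$, $m=2$. When the noise is strong, the number of observations needed depends on how many moments it takes to identify $f$~\cite{bandeira}. One would therefore like to compare the moments of~\eqref{eq:projected} with those of the better understood model
\begin{equation}
    Y=R\cdot f+\xi.
    \label{eq:unprojected}
\end{equation}

The first such comparison is due to Kam~\cite{kam}, who showed that in cryo-EM the two second-order moments carry the same information. Balanov, Bendory, and Edidin~\cite[Theorem~3.1]{bbe} extended this to every dimension $n$ and every order $d\le m$. The same threshold had appeared in integral geometry: the Radon transform over the planes $\{X\in\R^{n\times d}:U^\top X=T\}$, with $U$ an orthonormal $m$-frame, is injective on Schwartz functions exactly when $d\le m$; see Ournycheva and Rubin~\cite[Theorem~4.9]{or}.

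The proof in~\cite{bbe} is the simplest one we know. It encloses the given frequencies in an $m$-dimensional subspace and carries that subspace to the image plane by a rotation. The rotation is built in~\cite[Section~3.2]{bbe} in four stages: the frequencies are orthonormalized, the result is completed to a basis of the subspace, this basis is completed to one of $\R^n$, and the sign of the determinant is corrected.

The purpose of this note is to replace that construction by one step. We look at a direction that the frequencies miss. In cryo-EM, two frequencies have a common normal, and turning this normal onto the beam axis puts both of them in the image plane. In general, the same turn frees one coordinate, and it is available as long as more than $m$ coordinates are in use. The whole proof consists of the identity~\eqref{eq:slice} and the three paragraphs following Theorem~\ref{thm:main}, and it quotes no result from~\cite{bbe}.

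The original argument is already short, and our simplification concerns its geometric part. The slice identity and Haar invariance play the same roles here as in~\cite{kam,bbe}. Removing coordinates by elementary orthogonal maps is also a classical device, familiar from Euler angles and from the eliminations of Givens~\cite{givens} and Householder~\cite{householder}, and we claim no novelty for it as linear algebra.

\section{Preliminaries}

\paragraph{Notation.}
Fix integers $1\le m<n$ and $d\ge1$. Let $e_1,\dots,e_n$ be the standard basis of $\R^n$, and let $V_k=\operatorname{span}\{e_1,\dots,e_k\}$. The map $\iota(\eta)=(\eta,0)$ identifies $\R^m$ with $V_m$. Bold letters denote $d$-tuples of vectors, as in $\bom=(\omega_1,\dots,\omega_d)$, and linear maps act on them entrywise. A tuple lies in a subspace if all its entries do, and its \emph{rank} is the dimension of their span. In every dimension, the Fourier transform is $\widehat g(\omega)=\int g(x)e^{-i\langle\omega,x\rangle}\,dx$.

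\subsection{Observation model}

The object is a function $f\in L^1(\R^n)$. Rotation and projection are defined by
\[
    (R\cdot f)(x)=f(R^{-1}x),
    \qquad
    P(f)(u)=\int_{\R^{n-m}}f(u,v)\,dv .
\]
The symbol $\mathbb{E}$ denotes the average over $R$ with respect to the Haar probability measure on $\SO(n)$. As in~\cite{bbe}, we study the population moments of the noiseless observations, so $\xi$ plays no further role.

\subsection{The slice identity}

For $R\in\SO(n)$ and $\eta\in\R^m$,
\begin{equation}
    \widehat f(R^{-1}\iota\eta)
    =\iint f\bigl(R^{-1}(u,v)\bigr)\,e^{-i\langle\eta,u\rangle}\,dv\,du
    =\widehat{P(R\cdot f)}(\eta).
    \label{eq:slice}
\end{equation}
The first equality is the substitution $x=R^{-1}(u,v)$, which preserves volume and inner products. The second integrates over $v$ first, by Fubini's theorem. This is the classical Fourier slice theorem~\cite{natterer}.

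\subsection{Full and projected moments}

\begin{definition}[Fourier-domain moments~\cite{bbe}]
For $\bom\in(\R^n)^d$ and $\bet\in(\R^m)^d$, the $d$-th order moments of the models~\eqref{eq:unprojected} and~\eqref{eq:projected} are
\[
    \Mfull(\bom)=\mathbb{E}\prod_{j=1}^d\widehat f(R^{-1}\omega_j),
    \qquad
    \Mproj(\bet)=\mathbb{E}\prod_{j=1}^d\widehat{P(R\cdot f)}(\eta_j).
\]
\end{definition}

Both averages exist, by~\eqref{eq:slice} and because $\widehat f$ is bounded and continuous.

\section{Main results}

We first prove the theorem and record its consequences. We then write the proof as an algorithm.

\subsection{Moment equivalence by descent on the dimension}

\begin{thm}[Balanov--Bendory--Edidin]
\label{thm:main}
For every $f\in L^1(\R^n)$, the following hold.
\begin{enumerate}
    \item $\Mproj(\bet)=\Mfull(\iota\bet)$ for all $\bet\in(\R^m)^d$.

    \item If $\bom\in(\R^n)^d$ lies in an $m$-dimensional subspace, that is, has rank at most $m$, then there are $Q\in\SO(n)$ and $\bet\in(\R^m)^d$ with
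    \[
        \bom=Q\iota\bet
        \qquad\text{and}\qquad
        \Mfull(\bom)=\Mproj(\bet).
    \]

    \item If $d\le m$, then every value of $\Mfull$ is determined by $\Mproj$.
\end{enumerate}
\end{thm}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For part~(1), multiply~\eqref{eq:slice} over $\eta=\eta_1,\dots,\eta_d$ and average.

For part~(2), let $k\in\{m,\dots,n\}$ be least such that some rotated copy of $\bom$ lies in $V_k$. Suppose that $k>m$. This copy has rank less than $k$, so it is orthogonal to a unit vector $a\in V_k$. Since $k\ge2$, some plane in $V_k$ contains both $a$ and $e_k$. Rotate that plane until $a$ reaches $e_k$, keeping its orthogonal complement fixed. The tuple stays in $V_k$ and becomes orthogonal to $e_k$, so it now lies in $V_{k-1}$, a contradiction. Hence $k=m$, which means that $\bom=Q\iota\bet$ for some $Q\in\SO(n)$ and $\bet\in(\R^m)^d$. Now $R^{-1}\bom=(Q^{-1}R)^{-1}\iota\bet$, and $Q^{-1}R$ has the same law as $R$. Therefore $\Mfull(\bom)=\Mfull(\iota\bet)=\Mproj(\bet)$.

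For part~(3), every $d$-tuple has rank at most $d\le m$, so part~(2) applies to it, and $\bet$ was chosen without reference to $f$.
\end{proof}

The two consequences drawn in~\cite{bbe} follow.

\begin{corollary}[Orbit recovery and Kam's theorem]
\label{cor:orbit}
Let $d\le m$. Whenever the $\SO(n)$-orbit of $f$ can be identified from $\Mfull$, it can be identified from $\Mproj$. In cryo-EM, the second-order moment of the images determines that of the randomly rotated volume.
\end{corollary}

\begin{proof}[Proof of Corollary~\ref{cor:orbit}]
By part~(3), objects with equal projected moments have equal full moments. This gives the first assertion, and the case $(n,m,d)=(3,2,2)$ gives the second.
\end{proof}

\begin{remark}[On what the descent replaces]
The proof in~\cite{bbe} rests on the transitivity of $\SO(n)$ on $m$-dimensional subspaces. If one grants that fact, the two proofs agree in substance. A self-contained proof must establish it, however, because part~(2) applied to a basis of a subspace is exactly this transitivity. The descent obtains it from one normal vector and a rotation of one plane. It chooses no enclosing subspace and constructs no basis. It has no orientation to correct, since each move is already a rotation, and it treats linearly dependent frequencies in the same way as independent ones.
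\end{remark}

\subsection{Constructive evaluation of the full moment}

The proof of Theorem~\ref{thm:main} is complete without this subsection. For computation, it is useful to have one step of the descent in closed form.

\begin{lem}
\label{lem:step}
Let $m<k\le n$, and let $\bom$ lie in $V_k$. Let $a\in V_k$ be a unit vector orthogonal to every $\omega_j$, with $k$-th coordinate $a_k\ge0$. Then
\begin{equation}
    \omega_j'=\omega_j-\frac{\langle\omega_j,e_k\rangle}{1+a_k}\,(a+e_k),
    \qquad j=1,\dots,d,
    \label{eq:step}
\end{equation}
defines a rotated copy of $\bom$ that lies in $V_{k-1}$.
\end{lem}

\begin{proof}
Reflection in $a^\perp$ followed by reflection in $(a+e_k)^\perp$ is a rotation. The first reflection fixes $\omega_j$. The second sends it to $\omega_j'$, because $\langle\omega_j,a+e_k\rangle=\langle\omega_j,e_k\rangle$ and $\|a+e_k\|^2=2(1+a_k)$. Finally, $\omega_j'\in V_k$, and its $k$-th coordinate vanishes because that of $a+e_k$ is $1+a_k$.
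\end{proof}

Rotating a tuple leaves $\Mfull$ unchanged, so Lemma~\ref{lem:step} and part~(1) of Theorem~\ref{thm:main} show that Algorithm~\ref{alg:descent} is correct. In cryo-EM its loop runs once, and for independent $\omega_1,\omega_2$ the vector $a$ is their normalized cross product, up to sign.

\begin{algorithm}[ht]
\caption{Evaluation of the full moment by descent}
\label{alg:descent}
\textbf{Input:} The projected moment $\Mproj$, where $d\le m$, and a query $\bom\in(\R^n)^d$.\\
\textbf{Output:} $\Mfull(\bom)$.
\begin{enumerate}
    \item For $k=n,n-1,\dots,m+1$, find a unit vector $a\in V_k$ orthogonal to the current tuple, with $a_k\ge0$, and update the tuple by~\eqref{eq:step}.
    \item The tuple now has the form $\iota\bet$. Return $\Mproj(\bet)$.
\end{enumerate}
\end{algorithm}

\paragraph{Computational cost.}
The normal has to satisfy $d$ homogeneous equations, and $k\ge d+1$, so it can be chosen in $\operatorname{span}\{e_{k-d},\dots,e_k\}$. Each step then involves only $d+1$ coordinates and takes $O(d^3)$ arithmetic operations, for a total of $O((n-m)d^3)$. For fixed $d$ this is linear in $n$, as is the $O(nd^2)$ implementation in~\cite{bbe}, which has the better dependence on $d$.

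\section{Discussion and outlook}

The descent explains the threshold $d\le m$ by a count of equations. Its last step needs a common normal to $d$ vectors in $V_{m+1}$. That is a nonzero solution of $d$ homogeneous equations in $m+1$ unknowns, and one exists for every choice of the vectors exactly when $d\le m$.

The argument has the same two limits as the original. First, each turn preserves the moment because the rotations are Haar-distributed, so non-uniform viewing directions are not covered. Second, for $d>m$ a generic tuple has no normal left before it reaches $V_m$. The object may still be identifiable in that range. For example, under a separation condition in a spherical-shell model, the first three cryo-EM moments determine a generic volume up to rotation and reflection~\cite{provable}. Results of that kind need arguments beyond the one given here.

\end{document}
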